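\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Local utility for semicontinuous preferences]{Local utility and multivariate risk aversion for semicontinuous preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We remove differentiability from the characterization of multivariate risk aversion by local utility, due to Machina and to Charpentier, Galichon and Henry. Outcomes lie in a closed convex subset of a separable Banach space, and the preference functional is only assumed upper semicontinuous for the 1-Wasserstein distance. We show that it is averse to mean preserving increases in risk if and only if each of its one-sided local utilities satisfies Jensen's inequality on the support of the prospect at which it is taken. Approximate versions of the two properties are equivalent with the same constant. On compact outcome spaces, we then determine exactly which integral stochastic orders admit such a characterization by one-sided Fr\'echet local utilities, both for upper semicontinuous and for continuous functionals. In contrast with the differentiable case, some natural orders do not.

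\medskip
\noindent\textbf{MSC class}: 91B16, 60E15, 49J52
\end{abstract}

\maketitle

\section*{Introduction}

An expected utility maximizer is risk averse when her utility function is concave. Machina \cite{Machina} showed that this criterion survives the loss of the independence axiom if the preference functional is Fr\'echet differentiable: it then applies to the derivatives, or \emph{local utility functions}. Chew, Karni and Safra \cite{CKS} used G\^ateaux derivatives to treat rank dependent utility. Charpentier, Galichon and Henry \cite[Theorem~1]{CGH} extended the criterion to prospects in $\R^d$. For a weakly continuous and G\^ateaux differentiable functional, they prove the equivalence of aversion to mean preserving increases in risk, concavity of all local utilities, and preference for replacing any component of a mixture by its mean.

Differentiability excludes models as simple as the minimum of two expected utilities, yet it remains the standard hypothesis. Cerreia-Vioglio, Maccheroni and Marinacci \cite{CMM} use it to characterize consistency with arbitrary integral stochastic orders, and the underlying calculus is developed in \cite{CMMMS}. Cheng and Kim \cite{CK} use it for the related question of Blackwell monotonicity. The nonsmooth versions of local utility analysis known to us restrict attitudes to randomization instead. Chatterjee and Krishna \cite{ChK} consider concave Lipschitz functionals, Cerreia-Vioglio \cite{CV} quasiconcave ones, and Sarver \cite{Sarver} convex ones.

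We show that neither kind of hypothesis is needed. We take the local utilities at a prospect $F$ to be the expected utility functions that bound the functional from above to first order at $F$. Theorem~\ref{thm:main} states that a functional which is upper semicontinuous for the 1-Wasserstein distance is risk averse if and only if its local utilities at each $F$ satisfy Jensen's inequality on the support of $F$. It is enough to test even-chance gambles, and only those local utilities whose error term is of Fr\'echet type, which we call regular. The outcome set may be any closed convex subset of a separable Banach space. The theorem is also quantitative: the largest gain from an increase in risk, per unit of probability affected, equals the largest violation of Jensen's inequality on the support by a local utility. We deduce Theorem~1 of \cite{CGH}, a version for incomplete preferences with closed upper contour sets, and a version for lower semicontinuous functionals when outcomes are unrestricted.

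In Hilbert space, Clarke, Stern and Wolenski \cite{CSW} characterize monotonicity of a semicontinuous function along a cone by its subgradients. That criterion does not carry over to prospects. Local utilities may exist only near the segment joining two prospects $F$ and $G$, at points from which a move in the direction $G-F$ would create negative probabilities. Theorem~\ref{thm:transfer} overcomes this for comparisons that are \emph{stable}, in the sense that a perturbation of $F$ can be matched by a perturbation of $G$. Theorem~\ref{thm:scope} shows that the obstacle is real. On a compact outcome space, regular local utilities characterize consistency with an integral stochastic order for all upper semicontinuous functionals if and only if every comparison is stable. They do so for all continuous functionals if and only if the stable comparisons determine the order. Aversion to income risk at given prices fails both conditions.

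Section~\ref{sec:lu} introduces one-sided local utility. Section~\ref{sec:ra} characterizes risk aversion with the help of Theorem~\ref{thm:transfer}, which is proved in Section~\ref{sec:transfer}. Section~\ref{sec:orders} treats other stochastic orders, and a short conclusion follows.

\subsection*{Notation and basic definitions}

Outcomes belong to a complete separable metric space $(E,\rho)$. A \emph{prospect} is a Borel probability measure on $E$ with finite first moment, and $\Pc$ is the set of prospects. We write $X=_dF$ when $X$ has law $F$, $\Phi(X)$ for the value of a functional $\Phi$ at that law, and $\delta_x$ for the unit mass at $x$. The set $\Pc$ carries the 1-Wasserstein distance
\[
W(F,G)=\min_{X=_dF,\;Y=_dG}\E\rho(X,Y)=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(F-G).
\]
The distance $W$ is jointly convex. The space $\Pc$ is complete and separable, and finitely supported prospects are dense in it. If $E$ is compact, so is $\Pc$, and $W$ metrizes weak convergence. For these facts and the gluing of couplings, see \cite[Chapters~1 and~6]{Villani}. Probability spaces are enlarged when needed.

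When $E$ is a closed convex subset of a separable Banach space, $\rho$ is the norm distance and $\mu_F$ is the mean of $F$. We then call $G$ a \emph{mean preserving increase in risk} (MPIR) of $F$ if there are $X=_dF$ and $Y=_dG$ with $\E[Y|X]=X$. In $\R^d$ this is the convex order \cite{Strassen}. A functional $\Phi$ is \emph{risk averse} if $\Phi(G)\leq\Phi(F)$ for every such pair.

\section{One-sided local utility}\label{sec:lu}

The only regularity we require of preferences is the following.

\begin{assumption}[Semicontinuity]\label{ass:usc}
The functional $\Phi:\Pc\to[-\infty,\infty)$ is upper semicontinuous with respect to $W$.
\end{assumption}

This holds for expected utility with any continuous concave utility function, and it is preserved by arbitrary infima and finite maxima. The choice of topology matters. Assumption~1 of \cite{CGH} asks for continuity under weak convergence on all prospects in $\R^d$. Read literally, this leaves no interesting risk averse functional.

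\begin{proposition}\label{prop:constant}
If $E=\R^d$, a real valued risk averse functional that is continuous under weak convergence is constant.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Take independent $X=_dF$ and $Z=_dG$. Using an independent coin, set $Y=Z$ with probability $1-t$ and $Y=(X-(1-t)\mu_G)/t$ with probability $t$. Then $\E[Y|X]=X$, and the law of $Y$ tends weakly to $G$ as $t\downarrow0$. Hence $\Phi(G)\leq\Phi(F)$ for all $F$ and $G$.
\end{proof}

We define local utility by replacing the equalities in Assumptions~1 and~2 of \cite{CGH} with inequalities, as is customary in nonsmooth analysis.

\begin{definition}[Local utility]\label{def:lu}
Let $\Phi(F)>-\infty$. A continuous $F$-integrable function $u:E\to\R$ is a \emph{local utility} of $\Phi$ at $F$ if
\begin{equation}\label{eq:lu}
\limsup_{t\downarrow0}\frac{\Phi((1-t)F+tG)-\Phi(F)}{t}\leq\int u\,d(G-F)
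\end{equation}
for every prospect $G$ under which $u$ is integrable. It is a \emph{regular local utility} if it is Lipschitz and
\begin{equation}\label{eq:reg}
\Phi(G)\leq\Phi(F)+\int u\,d(G-F)+o(W(F,G))\qquad\text{as }G\to F.
\end{equation}
\end{definition}

Note that (\ref{eq:reg}) implies (\ref{eq:lu}), because $W(F,(1-t)F+tG)=tW(F,G)$. If $\Phi(F)=\min_i\int v_i\,dF$ with Lipschitz $v_i$, each $v_i$ that attains the minimum is a regular local utility at $F$. In general a given prospect may have no local utility, but under Assumption~\ref{ass:usc} regular ones exist on a dense subset of $\{\Phi>-\infty\}$ (Remark~\ref{rem:dense}).

A local utility at $F$ remains one after adding a nonnegative Lipschitz function that vanishes on $\supp F$. The appropriate concavity requirement must therefore refer to the support.

\begin{definition}[Concavity on a prospect]
Let $\varepsilon\geq0$ and let $E$ be convex. A function $u$ is \emph{$\varepsilon$-concave on $F$} if
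\[
\sum_ip_iu(x_i)\leq u\Big(\sum_ip_ix_i\Big)+\varepsilon
\]
for all finite families of points $x_i\in\supp F$ and probabilities $p_i$. When $\varepsilon=0$, we say that $u$ is \emph{concave on $F$}.
\end{definition}

If $F$ has full support, concavity on $F$ is ordinary concavity.

\section{Local utility and aversion to increases in risk}\label{sec:ra}

Our main result is the following. The case $\varepsilon=0$ characterizes risk aversion.

\begin{theorem}[Risk aversion without differentiability]\label{thm:main}
Let $E$ be a closed convex subset of a separable Banach space, let $\Phi$ satisfy Assumption~\ref{ass:usc}, and let $\varepsilon\geq0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Phi(Y)\leq\Phi(X)+\varepsilon\,\mathbb P(X\neq Y)$ whenever $\E[Y|X]=X$.
\item[(ii)] For every $F$, every local utility at $F$ is $\varepsilon$-concave on $F$.
\item[(ii$'$)] For every $F$, every regular local utility at $F$ is $\varepsilon$-concave on $F$.
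\item[(iii)] For all prospects $F,F^*$ and all $\alpha\in[0,1]$,
\[
\Phi(\alpha F+(1-\alpha)F^*)\leq\Phi(\alpha F+(1-\alpha)\delta_{\mu_{F^*}})+(1-\alpha)\varepsilon.
\]
\end{itemize}
When $\varepsilon=0$, they are also equivalent to:
\begin{itemize}
\item[(iv)] For every $F$, every regular local utility $u$ at $F$ satisfies $u(x)+u(y)\leq2u((x+y)/2)$ for all $x,y\in\supp F$.
\end{itemize}
\end{theorem}

For continuous functionals on $\R^d$ and $\varepsilon=0$, the equivalence of (i) and (iii) is already obtained in \cite{CGH} without derivatives, from the fusions of Elton and Hill \cite{EH}. The main point here is that (ii$'$) and (iv) imply (i). This rests on a general principle, valid on any complete separable metric space $E$.

\begin{definition}[Stable comparisons]\label{def:stable}
A \emph{cost} is a jointly convex function $c:\Pc\times\Pc\to[0,\infty]$ with $c(F,F)=0$ for all $F$. A pair $(F,G)$ with $c(F,G)<\infty$ is \emph{stable} if, for every $\eta>0$ and every $F'$ close enough to $F$, there is $G'$ with $W(G',G)\leq\eta$ and $c(F',G')\leq c(F,G)+\eta$.
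\end{definition}

\begin{theorem}[From local to global comparisons]\label{thm:transfer}
Let $\Phi$ satisfy Assumption~\ref{ass:usc} and let $c$ be a cost. Consider the condition
\begin{equation}\label{eq:local}
\int u\,d(F-G)\leq c(F,G)\quad\text{for all $F,G$ and all regular local utilities $u$ at $F$.}
\end{equation}
\begin{itemize}
\item[(a)] If $\Phi(F)\leq\Phi(G)+c(F,G)$ whenever $c(F,G)<\infty$, then (\ref{eq:local}) holds.
\item[(b)] If (\ref{eq:local}) holds, then $\Phi(F)\leq\Phi(G)+c(F,G)$ for every stable pair $(F,G)$.
\end{itemize}
\end{theorem}

We postpone the proof of Theorem~\ref{thm:transfer} to Section~\ref{sec:transfer}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (iii): With probability $\alpha$, let $X=Y$ be drawn from $F$. Otherwise, let $X=\mu_{F^*}$ and draw $Y$ from $F^*$. Then $\E[Y|X]=X$ and $\mathbb P(X\neq Y)\leq1-\alpha$.

\smallskip
(iii) $\Rightarrow$ (ii): Let $u$ be a local utility at $F$, and take points $x_i\in\supp F$ and probabilities $p_i$. Let $B_i$ be the ball of radius $r$ around $x_i$, and set
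\[
K=\sum_ip_iF(\,\cdot\,|B_i),\qquad s=\tfrac12\min_iF(B_i)>0.
\]
Since $sK\leq F$, the measure $G=F+s(\delta_{\mu_K}-K)$ is a prospect under which $u$ is integrable. For $t\in(0,1]$, the prospect $H=(F-tsK)/(1-ts)$ satisfies
\[
F=(1-ts)H+tsK,\qquad (1-t)F+tG=(1-ts)H+ts\,\delta_{\mu_K}.
\]
By (iii), $\Phi((1-t)F+tG)-\Phi(F)\geq-ts\varepsilon$. So (\ref{eq:lu}) gives $\int u\,dK\leq u(\mu_K)+\varepsilon$. Now let $r\downarrow0$ and use the continuity of $u$.

\smallskip
(ii) $\Rightarrow$ (ii$'$) is immediate, and so is (ii$'$) $\Rightarrow$ (iv) when $\varepsilon=0$.

\smallskip
(ii$'$) $\Rightarrow$ (i): With the riskier prospect as first argument and $\inf\emptyset=\infty$, define
\[
c(G,F)=\inf\{\varepsilon\,\mathbb P(X\neq Y):\;X=_dF,\;Y=_dG,\;\E[Y|X]=X\}.
\]
Mixtures of martingale couplings are martingale couplings, so $c$ is a cost. By Theorem~\ref{thm:transfer}(b), it suffices to check (\ref{eq:local}) and the stability of all pairs of finite cost.

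Take $(X,Y)$ as in the infimum and let $D=\{X\neq Y\}$. Since $Y-X$ vanishes off $D$, we have $\E[(Y-X)h(X)1_D]=\E[(Y-X)h(X)]=0$ for bounded measurable $h$. Therefore
\begin{equation}\label{eq:cond}
\E[Y|X,1_D]=X.
\end{equation}

Let $u$ be a regular local utility at $G$. By (ii$'$), $\int u\,dK\leq u(\mu_K)+\varepsilon$ for every finitely supported $K$ carried by $\supp G$. Both sides are continuous in $K$, so this extends to all prospects carried by $\supp G$. On $D$, apply it to the conditional law of $Y$ given $(X,1_D)$. By (\ref{eq:cond}), we get $\E u(Y)-\E u(X)\leq\varepsilon\,\mathbb P(D)$. Taking the infimum over couplings proves (\ref{eq:local}).

Given any prospect $G'$, choose by gluing $Y'=_dG'$ with $\E\|Y'-Y\|=W(G',G)$. Set $X'=Y'$ off $D$ and $X'=\E[Y'|X,1_D]$ on $D$. This variable takes values in $E$, which is closed and convex. For bounded measurable $h$, the variable $h(X')1_D$ is a function of $(X,1_D)$, so
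\[
\E[(Y'-X')h(X')]=\E[(Y'-X')h(X')1_D]=0.
\]
Thus $\E[Y'|X']=X'$, and $\mathbb P(X'\neq Y')\leq\mathbb P(D)$. By (\ref{eq:cond}), $X'-X$ equals $Y'-Y$ off $D$ and $\E[Y'-Y|X,1_D]$ on $D$. Hence $\E\|X'-X\|\leq W(G',G)$. Since $(X,Y)$ can be chosen nearly optimal, $(G,F)$ is stable.

\smallskip
(iv) $\Rightarrow$ (i) when $\varepsilon=0$: Now let $c(G,F)=0$ if $F$ is the law of $(Y_1+Y_2)/2$ for some $Y_1=_dG$ and $Y_2=_dG$, and let $c(G,F)=\infty$ otherwise. This is a cost, and (iv) gives (\ref{eq:local}). Given $G'$, choose $Y_i'=_dG'$ with $\E\|Y_i'-Y_i\|=W(G',G)$. The average then moves by at most $W(G',G)$ in $L^1$, so all pairs of finite cost are stable. By Theorem~\ref{thm:transfer}(b),
\begin{equation}\label{eq:div}
\Phi(Y_1)\leq\Phi((Y_1+Y_2)/2)\quad\text{whenever $Y_1$ and $Y_2$ have the same law.}
\end{equation}
We conclude by repeated averaging, a device from the literature on diversification (see \cite[Theorems~2 and~3]{HLW} and the references there). Suppose $\E[Y|X]=X$. Let $Y_1,Y_2,\ldots$ be independent given $X$, each with the conditional law of $Y$, and let $S_n$ be the average of the first $2^n$ of them. Then $S_{n+1}$ is the average of two variables with the law of $S_n$, so $\Phi(S_n)\geq\Phi(Y)$ by (\ref{eq:div}). By the law of large numbers conditional on $X$ and uniform integrability, $S_n\to X$ in $L^1$. Assumption~\ref{ass:usc} gives $\Phi(X)\geq\Phi(Y)$.
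\end{proof}

Since weak continuity implies Assumption~\ref{ass:usc}, our first corollary contains Theorem~1 of \cite{CGH}.

\begin{corollary}[Differentiable functionals]\label{cor:smooth}
Let $E=\R^d$ and let $\Phi$ be real valued and satisfy Assumption~\ref{ass:usc}. Suppose that for each $F$ there is a function $U(\cdot,F)$ such that $\frac{d}{dt}\Phi((1-t)F+tG)|_{0^+}=\int U(\cdot,F)\,d(G-F)$ for all $G$. Then, for $\varepsilon=0$, statements (i) and (iii) are each equivalent to the concavity of all the functions $U(\cdot,F)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Differentiating (iii) at $\alpha=1$ gives $\int U(\cdot,F)\,dF^*\leq U(\mu_{F^*},F)$, hence concavity. Conversely, suppose $U(\cdot,F)$ is concave, hence continuous, and let $u$ be a local utility at $F$. Normalize both to have zero integral under $F$. Taking $G=\delta_x$ in (\ref{eq:lu}) gives $U(\cdot,F)\leq u$. Equality then holds $F$-almost everywhere, and by continuity on $\supp F$. So $u$ is concave on $F$, and (ii) holds.
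\end{proof}

Because the value $-\infty$ is allowed, no numerical representation of preferences is needed. Say that a Lipschitz function $u$ \emph{supports} a relation $\succsim$ at $F$ if $\int u\,d(G-F)\geq-o(W(F,G))$ as $G\to F$ with $G\succsim F$.

\begin{corollary}[Incomplete preferences]\label{cor:ordinal}
Let $E$ be as in Theorem~\ref{thm:main}, and let $\succsim$ be a reflexive and transitive relation on $\Pc$ with closed upper contour sets. Then $F\succsim G$ whenever $G$ is an MPIR of $F$ if and only if, for every $F$, each function supporting $\succsim$ at $F$ is concave on $F$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ordinal}]
Let $\Phi_K$ equal $0$ on $\{F:F\succsim K\}$ and $-\infty$ elsewhere. The first property holds if and only if every $\Phi_K$ is risk averse. The functions supporting $\succsim$ at $F$ are the regular local utilities of $\Phi_F$ at $F$. By transitivity, they include those of $\Phi_K$ at $F$ whenever $F\succsim K$. Now apply Theorem~\ref{thm:main}.
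\end{proof}

\begin{corollary}[Lower semicontinuous functionals]\label{cor:lsc}
Let $E$ be a separable Banach space and let $\Phi:\Pc\to(-\infty,\infty]$ be lower semicontinuous. Call $u$ a lower local utility at $F$ if $-u$ is a regular local utility of $-\Phi$ at $F$. Then $\Phi$ is risk averse if and only if every lower local utility at every $F$ lies below a Lipschitz concave function that agrees with it on $\supp F$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lsc}]
Let $c(F,G)=0$ if $G$ is an MPIR of $F$, and $c(F,G)=\infty$ otherwise. Pairs of finite cost are stable. Indeed, given a martingale pair $(X,Y)$, couple $X'=_dF'$ optimally with $X$, independently of $Y$ given $X$, and set $Y'=X'+Y-X$. Theorem~\ref{thm:transfer}, applied to $-\Phi$, shows that $\Phi$ is risk averse if and only if $\int u\,dG\leq\int u\,dF$ for all $F$, all lower local utilities $u$ at $F$ and all MPIRs $G$ of $F$.

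If $u$ has a majorant as stated, this inequality follows from Jensen's. Conversely, suppose it holds. Take $x\in\supp F$, and add an independent, finitely valued, centered $Z$ to $X=_dF$ on the event $\|X-x\|<r$. Dividing by the probability of that event and letting $r\downarrow0$ gives $\E u(x+Z)\leq u(x)$. So the concave envelope $w(x)=\sup_Z\E u(x+Z)$ agrees with $u$ on $\supp F$. It is Lipschitz, being a somewhere finite supremum of functions with a common Lipschitz constant.
\end{proof}

\section{From local to global comparisons}\label{sec:transfer}

In this section, $E$ is any complete separable metric space. We first construct smooth functionals and use them to produce local utilities. We then prove Theorem~\ref{thm:transfer}.

\subsection{Existence of local utilities}

Call $\Psi:\Pc\to\R$ \emph{smooth} if, for each $H$, there is a Lipschitz function $\nabla\Psi(H)$ on $E$ such that
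\[
\Psi(K)=\Psi(H)+\int\nabla\Psi(H)\,d(K-H)+o(W(K,H)).
\]
If $f_1,\ldots,f_k$ are $\ell$-Lipschitz and $\lambda>0$, then
\begin{equation}\label{eq:softmax}
\Psi(K)=\frac1\lambda\log\Big(\frac1k\sum_{i=1}^k\exp\Big(\lambda\int f_i\,dK\Big)\Big)
\end{equation}
is smooth, convex and $\ell$-Lipschitz, and its derivatives are convex combinations of the $f_i$. It lies below $\max_i\int f_i\,dK$ and within $(\log k)/\lambda$ of it. The next result therefore shows that the distance to a fixed prospect can be smoothed uniformly on $\Pc$.

\begin{proposition}[Approximation of the distance]\label{prop:distance}
For $H\in\Pc$ and $\eta>0$, there are finitely many $1$-Lipschitz functions $f_i$, with bounded pairwise differences, such that
\[
W(K,H)-\eta\leq\max_i\int f_i\,dK\leq W(K,H)\qquad\text{for all }K\in\Pc.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
By separability and dominated convergence, there is a finite set $N$ with $\int\rho(x,N)\,dH(x)\leq\eta/4$. For a $1$-Lipschitz $f$ vanishing at a fixed point, let $f^N(x)=\min_{y\in N}\{f(y)+\rho(x,y)\}$. This function is $1$-Lipschitz, and $f\leq f^N\leq f+2\rho(\cdot,N)$. Hence
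\[
\int f\,d(K-H)\leq\int f^N\,d(K-H)+\eta/2.
\]
Moreover $\sup_E|f^N-g^N|\leq\max_N|f-g|$, and the restrictions $f|_N$ form a bounded subset of $\R^N$. So finitely many of the $f^N$ approximate all the others uniformly within $\eta/4$. Subtract from each of these its integral under $H$, and use the dual formula for $W$.
\end{proof}

Let $\chi:\R\to[0,1]$ be a $C^1$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$, with $|\chi'|\leq3$. Given $H$ and $r>0$, take $\Psi$ of the form (\ref{eq:softmax}) with $\ell=1$ and $W(\cdot,H)-r/2\leq\Psi\leq W(\cdot,H)$, and put $b_{H,r}=\chi(\Psi/r)$. This smooth functional equals $1$ at $H$ and vanishes outside the open ball of radius $r$ around $H$. It is $3/r$-Lipschitz, and so is each function $\nabla b_{H,r}(K)$.

With these functionals we can adapt the smooth variational principles of Borwein and Preiss \cite{BP} and of Deville, Godefroy and Zizler \cite{DGZ}. A principle of this type for derivatives on the quadratic Wasserstein space is given in \cite{BEZ}.

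\begin{proposition}[Almost maximal prospects]\label{prop:variational}
Let $\Lambda:\Pc\to[-\infty,\infty)$ be upper semicontinuous with $\sup\Lambda$ finite, and let $\eta>0$. There is a prospect $H$ with $\Lambda(H)\geq\sup\Lambda-\eta$ at which $\Lambda$ has an $\eta$-Lipschitz regular local utility.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:variational}]
Let $a_n=\eta8^{-n}$ and $\Lambda_1=\Lambda$. Inductively, choose $H_n$ with $\Lambda_n(H_n)>\sup\Lambda_n-a_{n+1}$, and set $b_n=b_{H_n,2^{-n}}$ and $\Lambda_{n+1}=\Lambda_n+a_nb_n$. Then
\[
\Lambda_{n+1}(H_{n+1})>\sup\Lambda_n+a_n-a_{n+1}-a_{n+2}>\sup\Lambda_n.
\]
So $b_n(H_{n+1})>0$, which gives $W(H_n,H_{n+1})<2^{-n}$. Let $H$ be the limit of $H_n$, and let $\beta=\sum_na_nb_n$. Since $\Lambda_n\to\Lambda+\beta$ uniformly, $(H_n)$ is a maximizing sequence for $\Lambda+\beta$. By upper semicontinuity, $H$ is a maximizer. As $0\leq\beta\leq\eta$, we have $\Lambda(H)\geq\sup\Lambda-\eta$.

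The Lipschitz bounds $3\cdot2^na_n$ sum to $\eta$. Normalizing the derivatives to vanish at a fixed point, the series $\nabla\beta(H)=\sum_na_n\nabla b_n(H)$ thus defines an $\eta$-Lipschitz function. It is a derivative of $\beta$ at $H$, because the terms with $n>k$ contribute at most $2\eta4^{-k}W(K,H)$ to the remainder. Finally $\Lambda(K)-\Lambda(H)\leq\beta(H)-\beta(K)$, so $-\nabla\beta(H)$ is a regular local utility of $\Lambda$ at $H$.
\end{proof}

\begin{remark}\label{rem:dense}
Let $\Phi$ satisfy Assumption~\ref{ass:usc} and let $\Phi(F)>-\infty$. For small $r$, we have $\Phi\leq\Phi(F)+1$ on the closed ball of radius $r$ around $F$. Apply Proposition~\ref{prop:variational} with $\eta=1$ to the functional equal to $\Phi+3b_{F,r}$ on this ball and to $-\infty$ elsewhere. The resulting $H$ has $b_{F,r}(H)>0$. It therefore lies in the open ball, and $\Phi$ has a regular local utility at $H$.
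\end{remark}

\subsection{Stable comparisons}

To compare $F$ and $G$, we use a penalty that charges differently for errors in the two components of a mixture of $F$ and $G$. It plays the role of the convex hull of a point and a set in the mean value inequalities of Clarke and Ledyaev \cite{CL}.

\begin{proposition}[Smoothing the penalty]\label{prop:penalty}
Let $A(K)=p+M\,W(K,F)$ and $B(K)=q+L\,W(K,G)$, where $p,q\in\R$ and $L,M>0$. Define
\[
\Theta(H)=\inf\{sA(F')+(1-s)B(G'):\;H=sF'+(1-s)G'\},
\]
where $s\in[0,1]$ and $F',G'\in\Pc$. Then $\Theta$ is a uniform limit on $\Pc$ of smooth convex functionals.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
Fix $\eta>0$. By Proposition~\ref{prop:distance}, $A$ and $B$ are uniformly within $\eta$ of $\max_i\int a_i\,dK$ and $\max_j\int b_j\,dK$, for two finite families of Lipschitz functions, each with bounded pairwise differences. Let $\mathcal A$ and $\mathcal B$ be the convex hulls of these families. Decompositions of $H$ correspond to Borel functions $\theta:E\to[0,1]$, through $sF'=\theta H$. Hence $\Theta(H)$ is within $\eta$ of
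\[
\inf_\theta\max_{(a,b)\in\mathcal A\times\mathcal B}\int[\theta a+(1-\theta)b]\,dH=\max_{(a,b)\in\mathcal A\times\mathcal B}\int\min(a,b)\,dH.
\]
The equality is the finite dimensional minimax theorem, since $\theta$ enters only through the vector of integrals $\int\theta a_i\,dH$ and $\int(1-\theta)b_j\,dH$, which ranges over a bounded convex set.

The sets $\mathcal A$ and $\mathcal B$ are totally bounded for the uniform distance, and so is the family of Lipschitz functions $\min(a,b)$. The last maximum can thus be restricted to finitely many pairs, independent of $H$, with error at most $\eta$. We conclude with (\ref{eq:softmax}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
(a) Let $u$ be a regular local utility at $F$ and let $c(F,G)<\infty$. By convexity, $c(F,(1-t)F+tG)\leq t\,c(F,G)$. Hence $\Phi((1-t)F+tG)-\Phi(F)\geq-t\,c(F,G)$, and (\ref{eq:lu}) gives (\ref{eq:local}).

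\smallskip
(b) Suppose that $(F,G)$ is stable and $\Phi(F)>\Phi(G)+c(F,G)$. We construct a violation of (\ref{eq:local}).

\emph{Choice of constants.} Choose real numbers $p<\Phi(F)$ and $q>\Phi(G)$ with
\[
2\gamma:=p-q-c(F,G)>0.
\]
The segment from $F$ to $G$ is compact. By Assumption~\ref{ass:usc}, there are therefore $r,C>0$ such that $\Phi<q$ on the open ball of radius $2r$ around $G$, and $\Phi\leq q+C$ on the closed set $\mathcal N$ of prospects within distance $r$ of the segment. Put $L=C/r$ and $\tau=r/W(F,G)$. By stability, there is $\sigma\in(0,1]$ such that each $F'$ with $W(F',F)\leq\sigma$ admits $G''$ with
\begin{equation}\label{eq:match}
W(G'',G)\leq1,\qquad c(F',G'')+L\,W(G'',G)\leq c(F,G)+\gamma.
\end{equation}
Put $M=\max\{L,C/(\tau\sigma)\}$, and define $A$, $B$ and $\Theta$ as in Proposition~\ref{prop:penalty}. Note that $\Theta\geq q$ and $\Theta(F)\leq p$. Finally, choose $\eta>0$ with
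\begin{equation}\label{eq:eta}
3\eta<\Phi(F)-p,\qquad (W(F,G)+5)\eta<\tau\gamma,
\end{equation}
and a smooth convex $\Psi$ with $|\Psi-\Theta|\leq\eta$.

\emph{A local utility near the segment.} Let $\Lambda=\Phi-\Psi$ on $\mathcal N$ and $\Lambda=-\infty$ elsewhere. Proposition~\ref{prop:variational} yields $H\in\mathcal N$ with $\Lambda(H)\geq\Lambda(F)-\eta$, and an $\eta$-Lipschitz regular local utility $v$ of $\Lambda$ at $H$. We have $\Phi(H)-\Theta(H)\geq\Phi(F)-p-3\eta>0$. So there is a decomposition $H=sF'+(1-s)G'$ with
\begin{equation}\label{eq:dec}
sA(F')+(1-s)B(G')<\min\{\Phi(H),\,\Theta(H)+\eta\}.
\end{equation}
Since $p>q$ and $\Phi(H)\leq q+C$, it follows that $\Phi(H)>q$ and
\begin{equation}\label{eq:bound}
sM\,W(F',F)+(1-s)L\,W(G',G)<C.
\end{equation}
As $M\geq L$ and $W$ is convex, (\ref{eq:bound}) gives $W(H,sF+(1-s)G)<r$. Thus $H$ is interior to $\mathcal N$, and $u=\nabla\Psi(H)+v$ is a regular local utility of $\Phi$ at $H$.

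\emph{A comparison that $u$ violates.} Since $\Phi(H)>q$, we have $W(H,G)\geq2r$. Hence $s\,W(F,G)=W(sF+(1-s)G,G)>r$, that is, $s>\tau$. By (\ref{eq:bound}), $W(F',F)\leq\sigma$. Take $G''$ as in (\ref{eq:match}) and set $H'=sG''+(1-s)G'$. Then
\[
c(H,H')\leq s\,c(F',G''),\qquad W(H,H')\leq W(F,G)+2,
\]
and $\Theta(H')\leq B(H')\leq sB(G'')+(1-s)B(G')$. Together with (\ref{eq:dec}) and (\ref{eq:match}), this gives
\begin{align*}
\Theta(H)-\Theta(H')&\geq s\,[p-q-L\,W(G'',G)]-\eta\\
&\geq s\,[c(F',G'')+\gamma]-\eta\;\geq\;c(H,H')+\tau\gamma-\eta.
\end{align*}
By convexity of $\Psi$ and (\ref{eq:eta}),
\begin{align*}
\int u\,d(H-H')&\geq\Psi(H)-\Psi(H')-\eta\,W(H,H')\\
&\geq c(H,H')+\tau\gamma-(W(F,G)+5)\eta\;>\;c(H,H').
\end{align*}
This contradicts (\ref{eq:local}).
\end{proof}

\section{Local utility and integral stochastic orders}\label{sec:orders}

For differentiable functionals, \cite{CMM} shows that the local utility criterion is not specific to the convex order. We now ask which orders retain it without differentiability.

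\subsection{Characterization}

Let $E$ be compact and let $\mathcal U$ be a nonempty family of continuous functions on $E$. The associated integral stochastic order is given by the compact convex sets
\[
R(F)=\Big\{G:\;\int f\,dG\geq\int f\,dF\text{ for all }f\in\mathcal U\Big\}.
\]
The correspondence $R$ has a closed graph, $F\in R(F)$, and $G\in R(F)$ implies $R(G)\subset R(F)$. Stability refers to the cost equal to $0$ when $G\in R(F)$ and to $\infty$ otherwise. Thus all pairs in the graph are stable exactly when $R$ is lower hemicontinuous.

Say that a function $v$ \emph{respects} the pair $(F,G)$ if $\int v\,dG\geq\int v\,dF$.

\begin{definition}[Consistency]
A functional $\Phi$ is \emph{consistent} if $\Phi(G)\geq\Phi(F)$ whenever $G\in R(F)$. It is \emph{locally consistent} if, whenever $G\in R(F)$, every regular local utility at $F$ respects $(F,G)$.
\end{definition}

Consistency always implies local consistency, by the argument for Theorem~\ref{thm:transfer}(a).

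\begin{theorem}[Scope of the local utility criterion]\label{thm:scope}
Let $E$ be a compact metric space and let $R$ be an integral stochastic order as above.
\begin{itemize}
\item[(a)] Every locally consistent upper semicontinuous $\Phi:\Pc\to\R$ is consistent if and only if all pairs $(F,G)$ with $G\in R(F)$ are stable.
\item[(b)] Every locally consistent continuous $\Phi:\Pc\to\R$ is consistent if and only if each continuous function that respects all stable pairs respects all pairs $(F,G)$ with $G\in R(F)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scope}]
We use two sufficient conditions for local consistency at a prospect $H$. The first is that $\Phi\geq\Phi(H)$ on $R(H)$, which suffices by (\ref{eq:lu}) and the convexity of $R(H)$. The second is that
\begin{equation}\label{eq:cusp}
\frac{\Phi(H_n)-\Phi(H)}{W(H_n,H)}\to\infty\quad\text{for some }H_n\to H,\ H_n\neq H,
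\end{equation}
in which case there is no regular local utility at $H$.

\smallskip
(a) Sufficiency follows from Theorem~\ref{thm:transfer}(b). For necessity, suppose that $G\in R(F)$ and that $(F,G)$ is not stable. There are then $F_n\to F$ such that the distance from $G$ to $R(F_n)$ is bounded away from zero. Since $\Pc$ is compact, after passing to a subsequence we may assume that $R(F_n)$ is within Hausdorff distance $4^{-n}$ of a compact set $R_\infty$. This set contains $F$ but not $G$. Define
\[
\Phi(H)=\begin{cases}
2^{-n}&\text{if $n$ is the least index with }H\in R(F_n),\\
0&\text{if }H\in R_\infty\setminus\bigcup_nR(F_n),\\
-1&\text{otherwise.}
\end{cases}
\]
Each upper level set is a finite union of the $R(F_n)$, the compact set $R_\infty\cup\bigcup_nR(F_n)$, or $\Pc$. So $\Phi$ is upper semicontinuous. It is not consistent, since $\Phi(F)\geq0>\Phi(G)$.

If $\Phi(H)=2^{-n}$, then $R(H)\subset R(F_n)$, so $\Phi\geq\Phi(H)$ on $R(H)$. The same inequality is trivial if $\Phi(H)=-1$. If $\Phi(H)=0$, there are $H_n\in R(F_n)$ with $0<W(H_n,H)\leq4^{-n}$ and $\Phi(H_n)\geq2^{-n}$, so (\ref{eq:cusp}) holds. Hence $\Phi$ is locally consistent.

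\smallskip
(b) \emph{Sufficiency.} We first show that stability is preserved by mixing. Let $(F,G)$ be stable, $\lambda\in(0,1]$ and $H\in\Pc$, and put $K=\lambda F+(1-\lambda)H$. Given $K'$, the transition kernel of an optimal coupling of $K$ and $K'$ sends $F$ and $H$ to prospects $F'$ and $H'$ with
\[
K'=\lambda F'+(1-\lambda)H',\qquad\lambda W(F,F')+(1-\lambda)W(H,H')\leq W(K,K').
\]
As $K'\to K$, we can choose $G'\in R(F')$ tending to $G$. Then $\lambda G'+(1-\lambda)H'$ belongs to $R(K')$ and tends to $\lambda G+(1-\lambda)H$. So the mixed pair is stable.

Let $\Phi$ be continuous and locally consistent. Following \cite{CV,CMM}, write $G\succsim^*F$ if
\[
\Phi(\lambda G+(1-\lambda)H)\geq\Phi(\lambda F+(1-\lambda)H)\quad\text{for all }\lambda\in(0,1],\ H\in\Pc.
\]
By Theorem~\ref{thm:transfer}(b), $G\succsim^*F$ for every stable pair $(F,G)$. The relation $\succsim^*$ is reflexive, transitive, closed, and preserved by mixing with a common prospect. Dubra, Maccheroni and Ok \cite{DMO} prove that, for any such relation over a compact metric outcome space, there is a family $\mathcal V$ of continuous functions such that $G\succsim^*F$ if and only if every $v\in\mathcal V$ respects $(F,G)$. Each $v\in\mathcal V$ respects the stable pairs, hence by hypothesis all pairs with $G\in R(F)$. For these pairs we get $G\succsim^*F$, and so $\Phi(G)\geq\Phi(F)$.

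\emph{Necessity.} Let $v$ be continuous and respect all stable pairs, but not some pair $(F_0,G_0)$ with $G_0\in R(F_0)$. Put
\[
V(H)=\int v\,dH,\qquad m(H)=\min_{G\in R(H)}V(G)\leq V(H).
\]

The set $\{m=V\}$ is dense, by the usual Baire category argument. Indeed, for each $G$ the distance from $G$ to $R(H)$ is lower semicontinuous in $H$, hence continuous at the points of a dense $G_\delta$ set. Intersect these sets over a countable dense family of prospects $G$. Since the distance is $1$-Lipschitz in $G$, at each $H$ in the intersection it is continuous for every $G$. All pairs $(H,G)$ with $G\in R(H)$ are then stable, so $m(H)=V(H)$.

Take a sequence $(f_k)$ that is uniformly dense in $\mathcal U$, and define
\[
m_n(H)=\min_{G\in\Pc}\Big\{V(G)+n\max_{k\leq n}\Big(\int f_k\,d(H-G)\Big)^+\Big\}.
\]
Each $m_n$ is continuous and consistent, and $\min V\leq m_n\leq m_{n+1}\leq m$. For fixed $H$, any cluster point of the minimizers lies in $R(H)$. Hence $m_n\uparrow m$ pointwise.

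We choose $r_j$ and $n_j$ inductively. Let $r_j\in(0,4^{-j}]$ be so small that $V$ and $m_{n_1},\ldots,m_{n_{j-1}}$ vary by at most $4^{-j}$ between prospects at distance at most $r_j$. Let $N_j\subset\{m=V\}$ be a finite $r_j$-net of $\Pc$. Then choose $n_j>n_{j-1}$ with $m_{n_j}\geq V-4^{-j}$ on $N_j$. The functional
\[
\Phi=\lambda V+\sum_{j\geq1}2^{-j}m_{n_j}
\]
is continuous. For large $\lambda>0$, it satisfies $\Phi(G_0)<\Phi(F_0)$, so it is not consistent.

If $m(H)=V(H)$, then $\Phi\geq\Phi(H)$ on $R(H)$. Otherwise, let $\kappa=V(H)-m(H)>0$ and take $H_j\in N_j$ with $0<W(H_j,H)\leq r_j$. For $i<j$ we have $m_{n_i}(H_j)\geq m_{n_i}(H)-4^{-j}$. For $i\geq j$,
\[
m_{n_i}(H_j)\geq V(H_j)-4^{-j}\geq V(H)-2\cdot4^{-j}\geq m_{n_i}(H)+\kappa-2\cdot4^{-j}.
\]
Therefore $\Phi(H_j)-\Phi(H)\geq\kappa2^{1-j}-(\lambda+2)4^{-j}$, and (\ref{eq:cusp}) holds. So $\Phi$ is locally consistent.
\end{proof}

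\subsection{Income risk and correlation aversion}

Two familiar multivariate risk attitudes show that the conditions of Theorem~\ref{thm:scope} can fail.

Let $E=[0,1]^2$, with income $x_1$ and price $x_2$, and let $\mathcal U$ consist of the continuous functions that are concave in $x_1$. Consistency is then aversion to income risk at given prices. Suppose that $F$ is finitely supported and that its atoms have distinct prices, and let $G\in R(F)$. Testing with $\pm g(x_2)$ and $\pm x_1g(x_2)$ shows that $G$ has the same price distribution and the same conditional mean income as $F$. Testing with $-x_1^2$ then forces $G=F$. Such prospects $F$ are dense, so the only stable pairs are the trivial ones. The function $x_1^2$ respects these, but does not respect the order. By Theorem~\ref{thm:scope}(b), some continuous functional is locally consistent without being averse to income risk.

Next let $E=[0,1]^3$, and let $\mathcal U$ consist of the continuous submodular functions, so that consistency is correlation aversion. Put $F_t=\frac12\delta_{(0,0,t)}+\frac12\delta_{(1,1,0)}$. Any $G\in R(F_t)$ has the marginals of $F_t$, and testing with $-x_1x_3$ and $-x_2x_3$ shows that $x_1x_3=x_2x_3=0$ almost surely under $G$. Hence $R(F_t)=\{F_t\}$ for $t>0$. But $R(F_0)$ contains $\frac12\delta_{(1,0,0)}+\frac12\delta_{(0,1,0)}$, so the condition of Theorem~\ref{thm:scope}(a) fails.

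\section*{Conclusion}

For functionals that are upper semicontinuous in the 1-Wasserstein distance, multivariate risk aversion is equivalent to Jensen's inequality for one-sided local utilities on the support of the prospect, and the approximate equivalence holds with no loss in the constant. Differentiability of preferences is replaced by a property of the order: a reduction in risk can be matched after any small perturbation of the initial prospect. On compact outcome spaces, this stability decides which integral stochastic orders can be analyzed by regular local utilities. Whether the necessity parts of Theorem~\ref{thm:scope} extend to noncompact outcome spaces, or to local utilities that are not regular, is left open.

\end{document}
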